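# Time-dependent Cox regression from two completed-follow-up summaries: identification, root-$n$ inference and the cost of discarding histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

A marker's value at exit and its mean over completed follow-up both depend on the outcome, and either can bias a Cox regression that treats it as a baseline covariate. We show that the two together determine the true time-dependent Cox coefficient. No model is imposed on the marker, censoring may depend on its history, and the exit value is needed only for subjects who fail. The hazard may involve the current value, the running mean or the cumulative exposure. We assume a finite horizon reached with positive probability, a baseline hazard of bounded variation bounded away from zero, exponential moments and non-collinear covariates. Under these conditions we construct a root-$n$ asymptotically normal estimator with a consistent variance estimate. It attains the semiparametric bound under further regularity conditions, which cover standard Gaussian markers with random censoring. In the current-value model neither summary alone suffices for identification. If the hazard in that model varies by at most a factor $R$ over subjects and times, the pair retains at least the fraction $4R/(1+R)^2$ of the information in the complete histories. This constant is sharp.

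# 1. Introduction

Cox regression with a time-dependent marker $Z(t)$ compares each failing subject with everyone at risk at that moment. It therefore calls for marker histories. Often only summaries computed at the exit time $U$ are kept. Two are especially common.

*The exit value* is $Z(U)$. *The follow-up mean* is $U^{-1}\int_0^U Z(t)\,\mathrm dt$, which is equivalent to the area under the curve.

Neither reveals a subject's marker at the earlier times when that subject served as a control. One would expect the correct analysis to be out of reach unless the trajectories are modelled. We show that it is not.

## Motivation and related work

Wolfe and Strawderman (1996) and Fisher and Lin (1999) explain the dangers of using follow-up information as a baseline covariate. Akhmedov (2026) computes the resulting coefficient for a null covariate contaminated linearly by follow-up time, with age at exit and average age as the leading examples. The repair proposed there subtracts the known contamination. Non-null effects, heterogeneous slopes and general time-varying markers are left open.

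Existing methods for incomplete histories follow two routes. The first models the marker (Wulfsohn and Tsiatis 1997; Dupuy, Grama and Mesbah 2006). Closest to our data structure, Whitmore, Crowder and Lawless (1998) use a marker read at exit within a parametric Wiener model.

The second route uses dated measurements from subjects still at risk. Cao et al. (2015) obtain a nonparametric rate from sparse visits. Li et al. (2016) obtain the root-$n$ rate for recurrent events by combining values at event times with values at regular visits. In our setting there are no such visit records.

### The gap

Suppose that the histories have been discarded and no trajectory model is trusted.

1. Is the time-dependent Cox coefficient still identified?
2. How much information has been lost?
3. Can the remaining information be extracted, with valid standard errors?

## Contributions

The regularity conditions (C1)–(C3) of Section 2 are in force throughout.

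**Identification.** The exit values of failures and the follow-up means of all subjects determine the coefficient, the baseline hazard and the marker distribution in almost every risk set (Theorem 3.3). One summary does not suffice in the current-value model (Proposition 3.4).

**Exact information.** We define an information matrix $\mathcal I$ by projection onto the derivatives of functions of time and cumulative exposure. It is positive definite. Under the additional conditions (R1)–(R2) it is the semiparametric information of the summaries (Theorem 4.3). We also obtain its sharp comparison with complete-history information in the current-value model (Theorem 4.4).

**Inference.** We construct an estimator with asymptotic covariance $\mathcal I^{-1}$ (Theorem 5.2). It needs no continuity of the marker paths or of their distributions.

Several ingredients are borrowed. Inverse-intensity weights occur in Stoyan and Grabarnik (1991). Estimating selection parameters by calibration to totals is familiar from survey sampling (Chang and Kott 2008). Moment conditions indexed by test functions appear in Hansen and Scheinkman (1995) for stationary Markov processes. The bias correction is the half-sample jackknife of Quenouille (1949).

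**Organisation**

Section 2 gives the model. Section 3 treats identification, Section 4 information and Section 5 estimation. Section 6 discusses scope.

# 2. The model

Subjects are independent and identically distributed. Each has a filtration, a baseline covariate $A\in\mathbb R^q$, a predictable marker $Z(t)\in\mathbb R^d$, an exit time $U\in(0,\tau]$ that is a stopping time, and a failure indicator $\Delta$. Put
$$X(t)=\int_0^tZ(u)\,\mathrm du,\qquad Y(t)=\mathbf 1\{U\ge t\},\qquad S(t)=\mathbb P(U\ge t).$$
As in Andersen and Gill (1982), we assume that
$$M(t)=\Delta\mathbf 1\{U\le t\}-\int_0^tY(u)\lambda(u)\,\mathrm du,\qquad \lambda(t)=\lambda_0(t)e^{\beta^\top G(t)},$$
is a martingale. This allows censoring to depend on the marker history. The regressor $G(t)\in\mathbb R^p$ has one of three forms:

- **(a)** current value: $G(t)=(Z(t),A)$;
- **(b)** running mean or cumulative exposure: $G(t)=(X(t)/t,A)$ or $G(t)=(X(t),A)$;
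- **(c)** current and cumulative exposure, for $d=1$: $G(t)=(Z(t),X(t),A)$.

We observe only
$$\mathcal O=\big(U,\ \Delta,\ A,\ X(U),\ \Delta Z(U)\big).$$
The conditions are as follows.

**(C1)** $S(\tau)>0$, and $\lambda_0$ has bounded variation and is bounded away from zero on $[0,\tau]$.

**(C2)** $\sup_{t\le\tau}\mathbb E[Y(t)e^{c(|Z(t)|+|A|)}]<\infty$ for every $c$.

**(C3)** In (a) and (c), $\operatorname{Var}\{G(t)\mid U\ge t\}$ is non-singular on a set of times of positive measure. In (b) and (c), $\operatorname{Var}\{(X(\tau),A)\mid U=\tau\}$ is non-singular.

For a function $f(t,x,z,a)$, write $f(t)$ for $f(t,X(t),Z(t),A)$. Both $G$ and $\lambda$ are functions of this kind. The risk-set law and the person-time measure are
$$\pi_tf=\mathbb E\{f(t)\mid U\ge t\},\qquad \pi f=\mathbb E\int_0^Uf(t)\,\mathrm dt=\int_0^\tau S(t)\,\pi_tf\,\mathrm dt.$$
Let $F=1+|z|+|x|/t+|a|$. By (C1), (C2) and Jensen's inequality,
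$$\sup_{0<t\le\tau}\pi_te^{cF}<\infty\qquad\text{for every }c.\tag{1}$$
Hence $\pi_te^{b^\top G}$ is bounded above and away from zero, locally uniformly in $b$. The same holds for $\pi_t\lambda$ and $\pi_t\lambda^{-1}$.

Let $\mathbb L$ be the Hilbert space with inner product $\langle f,g\rangle=\pi(fg/\lambda)$. For $g\in\mathbb L$ set
$$\chi_g=\int_0^\tau\frac g\lambda\,\mathrm dM=\Delta\frac{g(U)}{\lambda(U)}-\int_0^Ug(t)\,\mathrm dt.$$
The martingale isometry gives
$$\mathbb E\chi_g=0,\qquad \mathbb E\chi_f\chi_g=\langle f,g\rangle.\tag{2}$$
On functions of $t$ alone, the norm of $\mathbb L$ is equivalent to that of $L^2(\mathrm dt)$. The map $g\mapsto\pi_tg$ is bounded on $\mathbb L$, because $(\pi_tg)^2\le\pi_t(g^2/\lambda)\,\pi_t\lambda$.

# 3. Observed-data balance and identification

## The balance equations

A *test function* is a $C^1$ function $\phi(t,x,a)$ on $[0,\tau]\times\mathbb R^{d+q}$ that grows at most polynomially, together with its first derivatives. Define
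$$D\phi=\partial_t\phi+z^\top\nabla_x\phi.$$
Along every path,
$$\int_0^UD\phi(t)\,\mathrm dt=\phi(U,X(U),A)-\phi(0,0,A)=:[\phi].\tag{3}$$
Thus $\pi D\phi$ is observable, although the risk sets are not.

The failures provide a second evaluation of the same quantity. For a candidate coefficient $b$, define the observable functionals
$$\pi_{t,b}f=\frac{\mathbb E\{f(U)e^{-b^\top G(U)}\mid U=t,\Delta=1\}}{\mathbb E\{e^{-b^\top G(U)}\mid U=t,\Delta=1\}},\qquad
\Psi(\phi,b)=\int_0^\tau S(t)\,\pi_{t,b}D\phi\,\mathrm dt-\mathbb E[\phi].$$

**Proposition 3.1 (Balance).** Put $\sigma_\delta=e^{\delta^\top G}/\pi_te^{\delta^\top G}-1$. Then $\pi_{t,b}f=\pi_t\{(1+\sigma_{\beta-b})f\}$ for almost every $t$, and
$$\Psi(\phi,b)=\pi(\sigma_{\beta-b}\,D\phi).\tag{4}$$

*Proof.* The compensator identity gives $\mathbb E\{\Delta f(U)\}=\pi(\lambda f)$. Since $\lambda_0S>0$, the law of the state among failures at $t$ is proportional to $e^{\beta^\top G}\mathrm d\pi_t$ for almost every $t$. This proves the first claim. The second follows from (3). ∎

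## Uniqueness of the solution

**Lemma 3.2 (Rigidity).** Let $\sigma$ be either $\sigma_\delta$ or $\delta^\top(G-\pi_tG)$. If $\pi(\sigma D\phi)=0$ for every test function, then $\delta=0$.

*Proof.* Write $w=\delta^\top G$ and $j(t)=S(t)\pi_t(\sigma w)$. At each $t$, the function $\sigma$ is centred and strictly increasing in $w$. Hence $j(t)\ge0$, with equality only if $w$ is $\pi_t$-almost surely constant.

Consider first design (a), or design (c) with a non-zero coefficient on $z$. Then
$$w=\delta_Z^\top(z+\rho x)+\delta_A^\top a$$
for some real $\rho$, with $\rho=0$ in (a). The test function
$$\phi=e^{\rho t}\delta_Z^\top x+\delta_A^\top a\int_0^te^{\rho u}\,\mathrm du$$
has $D\phi=e^{\rho t}w$. Therefore $\int e^{\rho t}j(t)\,\mathrm dt=0$, and (C3) gives $\delta=0$.

In the remaining cases $w$ does not involve $z$. Let $k_\varepsilon(t)$ be smooth and non-decreasing, zero for $t\le\tau-\varepsilon$ and one at $\tau$. Taking $\phi=k_\varepsilon w$ and using (1),
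$$\int_0^\tau k_\varepsilon'(t)j(t)\,\mathrm dt=-\pi(\sigma k_\varepsilon Dw)=O(\varepsilon).$$
As $t\uparrow\tau$ we have $j(t)\to j(\tau)$: the path $X$ is continuous, $Y(t)\downarrow Y(\tau)$, and (1) gives uniform integrability. Hence $j(\tau)=0$, and (C3) again gives $\delta=0$. ∎

Let $\mathcal D$ be the closure in $\mathbb L$ of all $D\phi$. Fix compactly supported test functions $\phi_1,\phi_2,\dots$ whose span is $C^1$-dense among such functions, scaled so that $|D\phi_j|\le F$. Smooth truncation and (1) show that the $D\phi_j$ span a dense subspace of $\mathcal D$.

**Theorem 3.3 (Identification).** Under (C1)–(C3), in each of designs (a)–(c), $\beta$ is the only $b$ satisfying $\Psi(\phi_j,b)=0$ for all $j$. The law of $\mathcal O$ determines $\beta$ and, for almost every $t$, both $\lambda_0(t)$ and $\pi_t$.

In design (a), $\beta$ is the unique minimiser of the strictly convex function
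$$\mathbb M(b)=\int_0^\tau S(t)\log\mathbb E\{e^{-b^\top G(U)}\mid U=t,\Delta=1\}\,\mathrm dt+b^\top\mathbb E\big(X(U),UA\big).\tag{5}$$

*Proof.* By (4), $\Psi(\phi,b)=\langle\lambda\sigma_{\beta-b},D\phi\rangle$. This vanishes at $b=\beta$. If it vanishes for every $\phi_j$, it vanishes for every test function, and Lemma 3.2 gives $b=\beta$. Next,
$$\pi_t=\pi_{t,\beta},\qquad \lambda_0(t)S(t)\,\mathrm dt=\mathbb E\{\Delta e^{-\beta^\top G(U)};\,U\in\mathrm dt\}.$$
In design (a), the vector of test functions $\phi^\circ=(x,ta)$ has $D\phi^\circ=G$, so $\nabla\mathbb M(b)=-\Psi(\phi^\circ,b)$. The Hessian is $\int S(t)\operatorname{Var}_{\pi_{t,b}}(G)\,\mathrm dt$, which is positive definite by (C3). ∎

## Why one summary is not enough

**Proposition 3.4 (Failure with a single summary).** Let $d=1$, with no baseline covariate and no censoring before $\tau$.

1. In design (a), for every $\beta\ne0$ there is a model with coefficient $\beta$ whose law of $(U,\Delta,Z(U))$ also arises from a model with coefficient zero. The same holds for $(U,\Delta,X(U))$.
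2. In the running-mean design, no estimator based on $(U,\Delta,X(U))$ converges faster than $n^{-1/3}$ uniformly over models with markers bounded by a sufficiently large constant.

All models involved satisfy (C1)–(C3).

*Proof.* Let $\zeta$ be uniform on $[0,1]$ and $\lambda_0=1$.

For part 1, take $Z(t)=(\tau-t)\zeta$. Among failures at $t$, the density of $\zeta$ is
$$q_t(v)\propto e^{\beta v(\tau-t)}\exp\Big\{-\int_0^te^{\beta v(\tau-u)}\,\mathrm du\Big\},$$
and $q_\tau$ is its density among survivors. The quantile function $Q_t(u)$ of $q_t$ is smooth in $(t,u)$. Keep the law of $(U,\Delta)$ and draw an independent uniform $\xi$. Then $(U,\Delta,Q_U(\xi))$ has the law of $(U,\Delta,\zeta)$. Consequently the markers
$$(\tau-t)Q_t(\xi)\qquad\text{and}\qquad \frac{\mathrm d}{\mathrm dt}\{(\tau t-t^2/2)Q_t(\xi)\}$$
reproduce the exit-value law and the area law, respectively. Both are bounded, non-degenerate near zero and independent of failure. The marginal failure hazard is smooth and positive.

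For part 2, take $Z\equiv\zeta$ with a small coefficient $\varepsilon>0$. Construct a null model as above, with $X(t)=tQ_t(\xi)$ and
$$q_t(v)\propto\exp\{v\min(\varepsilon,\tau-t)-te^{\varepsilon v}\}.$$
Its marker is bounded uniformly in $\varepsilon$, because $\log q_t$ and its time derivative are. The two laws of $X(U)$ given $(U,\Delta)$ agree except for failures in $(\tau-\varepsilon,\tau)$. These have probability $O(\varepsilon)$, and there the likelihood ratio is $1+O(\varepsilon)$. The squared Hellinger distance is therefore $O(\varepsilon^3)$. Le Cam's two-point bound, with $\varepsilon$ a small multiple of $n^{-1/3}$, completes the proof. ∎

# 4. The information retained by the summaries

## A projection formula

Let $\mathcal D_0=\{g\in\mathcal D:\pi_tg=0\text{ for almost every }t\}$. Let $g^*$ be the coordinatewise orthogonal projection of $\lambda G$ onto $\mathcal D_0$, and define
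$$\mathcal I=\langle g^*,g^{*\top}\rangle.\tag{6}$$
The usual complete-history information is
$$\mathcal I_{\rm Cox}=\pi\{\lambda(G-\mu)(G-\mu)^\top\},\qquad \mu(t)=\pi_t(\lambda G)/\pi_t\lambda.$$

**Proposition 4.1 (Positive information).** For every $g\in\mathcal D$, $\chi_g$ is a function of $\mathcal O$. Moreover $0\prec\mathcal I\preceq\mathcal I_{\rm Cox}$.

*Proof.* The first claim holds for $g=D\phi$ by (3), and passes to the closure by (2).

The space $\mathcal D$ contains every square-integrable function of $t$, so $D\phi-\pi_tD\phi\in\mathcal D_0$. If $\delta^\top g^*=0$, it follows that $\pi\{\delta^\top(G-\pi_tG)D\phi\}=0$ for every $\phi$. Lemma 3.2 gives $\delta=0$.

Finally, $\lambda(G-\mu)$ is the projection of $\lambda G$ onto the larger space $\{g\in\mathbb L:\pi_tg=0\}$. This gives the upper bound. ∎

## The balance equations exhaust the information

We now show that no other feature of the data is informative about $\beta$ to first order. The following conditions concern the true law only, and are used only in this subsection.

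**(R1)** The marker is defined on all of $[0,\tau]$, with $U=T\wedge C$ and $\Delta=\mathbf 1\{T\le C\}$. Given $(A,Z)$, the times $T$ and $C$ are independent, $T$ has hazard $\lambda$, and $C\le\tau$ has a positive, uniformly bounded hazard on $[0,\tau)$. The covariate $A$ is bounded, $Z^*=\sup_t|Z(t)|$ has all exponential moments, and
$$\mathbb P\Big\{\sup_{t\le\varepsilon}|Z(t)-Z(0)|>1\Big\}=o(\varepsilon^2).$$

**(R2)** For each compact $\mathcal K\subset(0,\tau]\times\mathbb R^d$ there is a constant $L$ such that the following hold given $A$, for $(t,x)\in\mathcal K$.

- The measure $\mathbb E\{(1+|Z(t)|^2)/\lambda(t);\,X(t)\in\mathrm dx\mid A\}$ is at most $L\,\mathrm dx$.
- For $0<\eta<1/L$ with $t+\eta\le\tau$, the law of $\big(X(t),\{X(t+\eta)-X(t)\}/\eta\big)$, restricted to $\{Z^*\le L\}$, is at least $L^{-1}\mathrm dx\,\mathrm dv$ on $|v|\le1$.

**Remark (Gaussian markers).** The marker conditions hold for $Z(t)=m(t,A)+Z^\circ(t)$ with $m$ continuous and $A$ bounded. Here $Z^\circ$ is a continuous centred Gaussian process independent of $A$, with Hölder covariance, and $(\int_0^tZ^\circ,Z^\circ(t))$ is non-singular for $t>0$.

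Indeed, the theorems of Fernique and Kolmogorov give the tail conditions. The upper bound in (R2) follows from conditional normality of $Z(t)$ given $X(t)$. For small $\eta$, the pair in the lower bound has uniformly non-singular covariance on $\mathcal K$. Given this pair, $Z$ is a bounded regression function plus an independent centred residual. By Jensen's inequality the residual has expected supremum norm at most $\mathbb E\sup|Z^\circ|$, and Markov's inequality gives the lower bound. Examples include a random intercept with a random slope, Brownian motion and Ornstein–Uhlenbeck processes.

**Lemma 4.2 (Path-independent integrals).** Assume (R1)–(R2). Suppose that $g\in\mathbb L$ and that a Borel function $\phi$ satisfies
$$\phi(t,X(t),A)=\int_0^tg(u)\,\mathrm du\qquad \mathrm dt\otimes\mathbb P\text{-almost everywhere}.\tag{7}$$
Then $g\in\mathcal D$.

*Proof. Step 1: localisation.* Replacing $\phi$ by $N\tanh(\phi/N)$ preserves (7), with $g$ replaced by $g\operatorname{sech}^2(\phi/N)$. The latter tends to $g$ in $\mathbb L$ as $N\to\infty$. We may therefore assume that $\phi$ is bounded.

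Multiplying $\phi$ by a smooth cutoff $\kappa(t,x)$ replaces $g$ by $\kappa g+\phi D\kappa$. For a spatial cutoff at radius $N$, we have $\|\phi D\kappa\|=O(1/N)$. For a time cutoff that vanishes near zero and equals one after $\varepsilon$,
$$\|\phi D\kappa\|^2\lesssim\varepsilon^{-2}\,\mathbb E\int_0^{\varepsilon\wedge U}\frac{\phi(t)^2}{\lambda(t)}\,\mathrm dt.$$
Split this expectation on the event $E_\varepsilon=\{\sup_{t\le\varepsilon}|Z(t)-Z(0)|\le1,\ Z^*\le1/\varepsilon\}$.

On $E_\varepsilon$, the hazard varies by a bounded factor over $(0,\varepsilon]$. Since $\phi(t)^2\le\int_0^t\lambda\cdot\int_0^tg^2/\lambda$, this event contributes at most a constant times $\mathbb E\int_0^{\varepsilon\wedge U}g^2/\lambda$, which tends to zero. By Cauchy–Schwarz, the complement contributes $O\{\varepsilon^{-1}\mathbb P(E_\varepsilon^c)^{1/2}\}=o(1)$.

We may thus also assume that $\phi$ vanishes for $(t,x)$ outside a compact subset of $(0,\tau]\times\mathbb R^d$. Let $\mathcal K$ be a compact relative neighbourhood of that subset.

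*Step 2: weak derivatives.* On $\{Z^*\le L\}$, the hazard is bounded and $\mathbb P(U=\tau\mid A,Z)$ is bounded away from zero. Hence (7), Jensen's inequality and the lower bound in (R2) give, for all small $\eta$,
$$\mathbb E\int_{|v|\le1}\int_0^{\tau-\eta}\!\!\int\frac{|\phi(t+\eta,x+\eta v,A)-\phi(t,x,A)|^2}{\eta^2}\,\mathrm dx\,\mathrm dt\,\mathrm dv
\lesssim\mathbb E\Big[\mathbf 1\{Z^*\le L\}\int_0^\tau g^2\Big]\lesssim\|g\|^2.$$
By Fatou's lemma, for almost every $v$ in the unit ball these difference quotients have a bounded subsequence in $L^2(\mathrm dt\,\mathrm dx\,\mathrm d\mathbb P_A)$. Its weak limit points equal the distributional derivative $(\partial_t+v^\top\nabla_x)\phi$. Choosing $d+1$ affinely independent such $v$ shows that
$$\phi\in\mathbb H:=L^2\big(\mathbb P_A;H^1((0,\tau)\times\mathbb R^d)\big).$$

*Step 3: approximation.* Choose smooth compactly supported $\psi_m\to\phi$ in $\mathbb H$, vanishing for $(t,x)\notin\mathcal K$. By the upper bound in (R2), $\psi_m\to\phi$ in $\mathbb L$, and $D\psi_m$ converges in $\mathbb L$ to some $g'\in\mathcal D$. Since $\pi\lambda<\infty$, both limits also hold in $L^1(\pi)$. Passing to the limit in $\psi_m(t)=\int_0^tD\psi_m$ gives $\int_0^tg=\int_0^tg'$ for almost every $t\le U$, almost surely. Thus $g=g'$. ∎

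We use two standard facts. Differentiability in quadratic mean is preserved under a measurable reduction of the data, and the score becomes its conditional expectation (Bickel et al. 1993, Proposition A.5.5). If the efficient score has non-singular covariance $\mathcal I$, the limit law of every regular estimator is a convolution of $N(0,\mathcal I^{-1})$ with another law (van der Vaart 1998, Theorem 25.20 and Lemma 25.25).

**Theorem 4.3 (Exact information bound).** Consider the model defined by (C1)–(C3), with data $\mathcal O$. At every law satisfying (R1)–(R2), the efficient score for $\beta$ is $\chi_{g^*}$, and the semiparametric covariance bound is $\mathcal I^{-1}$.

*Proof.* Put $\Xi=(A,Z(\cdot),C)$. Consider the submodels
$$\beta+\varepsilon\delta,\qquad \lambda_0e^{\varepsilon k},\qquad (1+\varepsilon s)\,\mathrm d\mathbb P_\Xi,$$
where $k$ has bounded variation and $s(\Xi)$ is bounded and centred. With $\Xi$ included in the initial sigma-field, they satisfy (C1)–(C3). By the moment conditions they are differentiable in quadratic mean for $(\Xi,U,\Delta)$. Their observed-data scores are
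$$\mathbb E\{\delta^\top\chi_{\lambda G}+\chi_{\lambda k}+s(\Xi)\mid\mathcal O\}.$$

Let $\chi(\mathcal O)$ be centred, square-integrable and orthogonal to all these scores with $\delta=0$. Varying $s$ gives $\mathbb E(\chi\mid\Xi)=0$. Write
$$\chi^1(t)=\chi(t,1,A,X(t),Z(t)),\qquad \chi^0(t)=\chi(t,0,A,X(t),0),\qquad \Lambda(t)=\int_0^t\lambda.$$
Given $(A,Z)$, the censoring time has a positive density on $(0,\tau)$ and an atom at $\tau$. Therefore, almost surely,
$$\Phi(c):=e^{\Lambda(c)}\int_0^c\chi^1(t)\lambda(t)e^{-\Lambda(t)}\,\mathrm dt=-\chi^0(c)$$
for almost every $c$ and for $c=\tau$.

The function $\Phi$ is absolutely continuous, with $\Phi(0)=0$ and
$$\Phi'=\lambda(\chi^1+\Phi)=\lambda(\chi^1-\chi^0)=:g\quad\text{almost everywhere}.$$
Here $g$ is a function of $(t,x,z,a)$, and checking failures and censored exits separately gives $\chi=\chi_g$. Along almost every path, $g/\lambda=\chi^1+\Phi$ belongs to $L^2(\lambda\,\mathrm dt)$. The isometry conditional on $\Xi$ then gives $\|g\|^2=\mathbb E\chi^2<\infty$.

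Since $\chi^0$ does not involve $z$, Lemma 4.2 yields $g\in\mathcal D$. Varying $k$ gives $\pi(gk)=0$, so $g\in\mathcal D_0$.

Conversely, for $g\in\mathcal D_0$, the variable $\chi_g$ is observable and orthogonal to all nuisance scores. The orthogonal complement of those scores is thus exactly $\{\chi_g:g\in\mathcal D_0\}$. By (2), the projection of $\mathbb E(\chi_{\lambda G}\mid\mathcal O)$ onto it is $\chi_{g^*}$. The convolution theorem gives the lower bound $\mathcal I^{-1}$, and Theorem 5.2 below attains it. ∎

## The sharp cost of discarding histories

**Theorem 4.4 (Comparison with complete histories).** Assume (C1)–(C3).

1. In design (a), if $\ell\le\lambda\le R\ell$ holds $\pi$-almost everywhere for some constant $\ell>0$, then
$$\mathcal I\succeq\frac{4R}{(1+R)^2}\,\mathcal I_{\rm Cox}.$$
For each $R\ge1$, the constant cannot be increased.
2. If $Z(t)=\zeta+m(t)$, with $\zeta$ a random vector and $m$ an unknown continuous deterministic function, then $\mathcal I=\mathcal I_{\rm Cox}$ for every $\beta$.

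*Proof. The inequality.* This is a Kantorovich-type argument. The coordinates of $u=G-\pi_tG$ lie in $\mathcal D_0$. Put
$$J=\pi(uu^\top),\qquad V=\pi(uu^\top/\lambda).\tag{8}$$
Projection onto their span gives $\mathcal I\succeq JV^{-1}J\succeq2cJ-c^2V$ for every real $c$. The bounds on $\lambda$ imply $\lambda+R\ell^2/\lambda\le(1+R)\ell$. With $c=2R\ell/(1+R)$,
$$\mathcal I\succeq\frac{4R}{(1+R)^2}\{(1+R)\ell J-R\ell^2V\}\succeq\frac{4R}{(1+R)^2}\,\pi(\lambda uu^\top).$$
Finally, $\pi(\lambda uu^\top)\succeq\mathcal I_{\rm Cox}$, because $\mu$ is the $\lambda$-weighted mean of $G$.

*Sharpness.* Take $\tau=d=1$ and $\beta=0$, with no baseline covariate and no censoring before time 1. Divide $(0,1]$ into an even number $N$ of equal intervals. On the $j$th let $Z=\zeta_j$, where the $\zeta_j$ are independent standard normals, independent of the failure time. Let $\lambda_0$ equal $1$ on odd intervals and $R$ on even intervals. Then $\mathcal I_{\rm Cox}=\mathbb P(\Delta=1)=:p_0$, which does not depend on $N$.

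With $c=(R-1)/(R+1)$, put
$$H=\chi_{\lambda Z}+\int_0^1\lambda_0Z\,\mathrm dt+c\sum_{j=1}^N(-1)^{j+1}\zeta_j.$$
The variable $\chi_{g^*}$ is observable and orthogonal to functions of the $\zeta_j$. Hence $\mathcal I=\mathbb E\{\chi_{g^*}\mathbb E(H\mid\mathcal O)\}$, and Cauchy–Schwarz gives $\mathcal I\le\mathbb E\{\mathbb E(H\mid\mathcal O)^2\}$.

A survivor reveals only $\sum_j\zeta_j$, so $\mathbb E(H\mid\mathcal O)=0$ by exchangeability. A failure in interval $k$ reveals $\zeta_k$ and $\sum_{j<k}\zeta_j$, so
$$\mathbb E(H\mid\mathcal O)=\{1+(-1)^{k+1}c+O(1/N)\}\zeta_k+\mathbf 1\{k\text{ even}\}\frac c{k-1}\sum_{j<k}\zeta_j.$$
The last term tends to zero in $L^2$, since the failure density is bounded. The probabilities of failing in odd and in even intervals tend to $p_0/(1+R)$ and $p_0R/(1+R)$. Therefore
$$\limsup_{N\to\infty}\frac{\mathcal I}{\mathcal I_{\rm Cox}}\le\frac{(1+c)^2+R(1-c)^2}{1+R}=\frac{4R}{(1+R)^2}.$$

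*Part 2.* Under $\pi$ the state is a function of $(t,\zeta,a)$, where $\zeta=(x-\int_0^tm)/t$. Take smooth compactly supported functions $k$ on $(0,\tau)$ and $f$ on $\mathbb R^{d+q}$. The test function $\phi=f(\zeta,a)\int_0^tk$ satisfies $D\phi=k(t)f(\zeta,a)$, $\pi$-almost everywhere. Such products span a dense subspace of $\mathbb L$. Hence $\mathcal D=\mathbb L$ and $g^*=\lambda(G-\mu)$. ∎

Part 2 includes the linear trajectories behind the examples of Akhmedov (2026), now with unknown slope and non-null effect. Part 1 places no restriction on the marker's dynamics.

> In the current-value model, when hazards vary by at most a factor of two, the two summaries retain at least eight ninths of the complete-history information.

# 5. Inference for the true coefficient

## Empirical balance equations

Let $\Theta$ be a known compact convex set with $\beta$ in its interior. For a sample of even size $n$, divide $(0,\tau]$ into bins $B_k$ of length
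$$h=\tau\,2^{-\lceil(3/5)\log_2n\rceil}\asymp n^{-3/5}.$$
With $\mathbb P_n$ denoting the sample mean and $0/0=0$, put
$$\hat S_k=h^{-1}\mathbb P_n|B_k\cap[0,U]|,\qquad
\hat Q_k(f,b)=h^{-1}\mathbb P_n\big[\Delta\mathbf 1\{U\in B_k\}f(U)e^{-b^\top G(U)}\big],$$
$$\hat\pi_bf=h\sum_k\hat S_k\frac{\hat Q_k(f,b)}{\hat Q_k(1,b)},\qquad
\hat\Psi(\phi,b)=\hat\pi_bD\phi-\mathbb P_n[\phi].$$
Thus $\hat\pi_b$ shares each bin's person-time among its failures, in inverse proportion to their relative risks. To remove the ratio bias, set
$$\tilde\Psi=2\hat\Psi-\tfrac12\big(\hat\Psi^{(1)}+\hat\Psi^{(2)}\big),$$
where the superscripts refer to the two halves of the sample, with the same bins.

For the analysis, define on each $B_k$
$$m_hf=\frac{\int_{B_k}\lambda_0S\,\pi_tf\,\mathrm dt}{\int_{B_k}\lambda_0S\,\mathrm dt},\qquad
\varrho_h(t)=\lambda_0(t)\frac{\int_{B_k}S}{\int_{B_k}\lambda_0S},\qquad
\mathcal R_hf=\varrho_h(f-m_hf).$$
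By (C1), $\varrho_h$ is uniformly bounded, tends to one almost everywhere, and satisfies $\int|\varrho_h-1|=O(h)$. The function $m_hf$ is a dyadic conditional expectation of $t\mapsto\pi_tf$. Consequently,
$$\sup_h\|\mathcal R_h\|_{\mathbb L\to\mathbb L}<\infty,\qquad \mathcal R_hf\to f-\pi_tf\quad\text{for every }f\in\mathbb L.\tag{9}$$

A *bin average* is a statistic $\hat T(b)=h\sum_kP_k$, where $P_k$ is a fixed polynomial in $\hat S_k$, $1/\hat Q_k(1,b)$ and finitely many terms $\hat Q_k(f,b)$ and $\hat Q_k(f,2b)$. Its population version $\bar T(b)$ replaces $\hat S_k$ and $\hat Q_k$ by their expectations $\bar S_k$ and $\bar Q_k$. Derivatives of bin averages in $b$ are again bin averages.

**Lemma 5.1 (Uniform approximation and linearisation).** There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that the following hold. For each fixed $c$, the bounds are uniform over functions with $|f|,|D\phi|\le e^{cF}$.

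1. Every bin average satisfies $\mathbb E\{\sup_\Theta|\hat T-\bar T|;\Omega_n\}\lesssim n^{-1/5}$, in the whole sample and in each half. The function $\bar T$ and its gradient are bounded.
2. For fixed $\phi$, $\tilde\Psi(\phi,\cdot)$ and its gradient converge to $\Psi(\phi,\cdot)$ and its gradient, uniformly on $\Theta$, in probability.
3. $\mathbb E\{|\tilde\Psi(\phi,\beta)-\mathbb P_n\chi_{\mathcal R_hD\phi}|;\Omega_n\}\lesssim n^{-3/5}$.

*Proof.* By (1), a summand of $\hat Q_k(f,b)$ has $j$th absolute moment $O(h^{1-j})$, as does each of its derivatives in $b$. Apply Rosenthal's inequality and Sobolev embedding on a ball containing $\Theta\cup2\Theta$. For every even $j$,
$$\mathbb E\sup_b|\hat Q_k(f,b)-\bar Q_k(f,b)|^j+\mathbb E|\hat S_k-\bar S_k|^j\lesssim(nh)^{-j/2}\asymp n^{-j/5}.\tag{10}$$
The expectations are bounded, and $\bar Q_k(1,b)\ge2c_0$ for some $c_0>0$. Let $\Omega_n$ be the event that $\hat Q_k(1,b)\ge c_0$ for all $k$ and all $b\in\Theta$, in both halves. By (10), $\mathbb P(\Omega_n^c)\lesssim h^{-1}n^{-4/5}\to0$.

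Part 1 follows from (10), the mean value theorem and Hölder's inequality.

For part 2, Lebesgue differentiation shows that, along the bins containing $t$,
$$\bar S_k\to S(t),\qquad \bar Q_k(f,b)\to\lambda_0(t)S(t)\,\pi_t\big(fe^{(\beta-b)^\top G}\big)$$
for almost every $t$. Bounded convergence gives pointwise convergence of the population versions, and equicontinuity makes it uniform. Now apply part 1.

For part 3, put $f=D\phi$ and $\gamma(s,u,v)=su/v$. Let $e_k^{(1)}$ and $e_k^{(2)}$ be the deviations of $(\hat S_k,\hat Q_k(f,\beta),\hat Q_k(1,\beta))$ from its mean in the two halves. Expand $\gamma$ about that mean. The pure quadratic terms cancel in the jackknife. On $\Omega_n$, the contribution of bin $k$ is therefore $h$ times
$$\gamma_k+\gamma_k'\Big[\frac{e_k^{(1)}+e_k^{(2)}}2\Big]+\frac12\gamma_k''\big[e_k^{(1)},e_k^{(2)}\big]+O\Big(\sum_{i=1}^2\big\{|e_k^{(i)}|^3+|e_k^{(i)}|^4\big\}\Big).$$
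By (10), the remainders have total expected size $O(n^{-3/5})$.

Within a half, the covariance of $e_k$ and $e_l$ is $O(1/(nh))$ if $k=l$. It is $O(1/n)$ otherwise, because a subject fails in at most one bin and the person-time summands are bounded. Since the halves are independent, the total cross term has second moment at most a constant times
$$h^2\{h^{-1}(nh)^{-2}+h^{-2}n^{-2}\}=O(n^{-7/5}).$$

The constant and linear terms sum to
$$\mathbb P_n\Big[\int_0^Um_hf\,\mathrm dt+\Delta\frac{\mathcal R_hf(U)}{\lambda(U)}\Big].$$
Subtracting $\mathbb P_n[\phi]=\mathbb P_n\int_0^Uf$ leaves
$$\mathbb P_n\chi_{\mathcal R_hf}+\mathbb P_n\int_0^U(\varrho_h-1)(f-m_hf)\,\mathrm dt.$$
The last term has expected absolute value $O(h)=O(n^{-3/5})$. ∎

## Attaining the information

Split the data into a training sample of even size $n_1\sim n/\log n$ and a main sample of even size $n_2\sim n$, discarding at most one subject. Each uses its own bin length, $h_1$ or $h_2$. Put $r=\lfloor\log n\rfloor$. All minimisers below are chosen measurably.

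**Pilot.** In the training sample, choose $\check\beta\in\Theta$ to minimise $\sum_{j\le r}2^{-j}|\tilde\Psi(\phi_j,b)|$.

**Test functions.** In the training sample, define on $B_k$
$$\hat mf=\frac{\hat Q_k(f,\check\beta)}{\hat Q_k(1,\check\beta)},\qquad \hat\lambda=\frac{\hat Q_k(1,\check\beta)}{\hat S_k}\,e^{\check\beta^\top G}.$$
For $l=1,\dots,p$, choose $\hat\psi_l$ to minimise
$$\hat{\mathcal C}_l(\phi)=\hat\pi_{\check\beta}\Big\{\frac{(D\phi-\hat mD\phi)^2}{\hat\lambda}-2(D\phi-\hat mD\phi)G_l\Big\}$$
over $\phi=\sum_{j\le r}c_j\phi_j$ with $|c_j|\le r$. This is a convex quadratic programme.

**Newton step.** In the main sample, with $\hat\psi=(\hat\psi_1,\dots,\hat\psi_p)$, put
$$\hat{\mathcal I}=-\partial_b\tilde\Psi(\hat\psi,\check\beta),\qquad \hat\beta=\check\beta+\hat{\mathcal I}^{-1}\tilde\Psi(\hat\psi,\check\beta).$$
If $\hat{\mathcal I}$ is singular, set $\hat\beta=\check\beta$.

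**Theorem 5.2 (Asymptotic normality).** Under (C1)–(C3), in each of designs (a)–(c), $\hat{\mathcal I}\to\mathcal I$ in probability and
$$\sqrt n(\hat\beta-\beta)=\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^n\chi_{g^*}(\mathcal O_i)+o_p(1)\ \Rightarrow\ N(0,\mathcal I^{-1}).$$
In particular, $\hat\beta$ is semiparametrically efficient at every law satisfying (R1)–(R2).

*Proof. Step 1: the pilot.* By Lemma 5.1(3), (2) and (9), the pilot criterion at $\beta$ is $O_p(n_1^{-1/2})$. Hence $\tilde\Psi(\phi_j,\check\beta)=O_p(n_1^{-1/2})$ for each fixed $j$.

By Theorem 3.3 and compactness, for each neighbourhood of $\beta$ some finite sum of the $|\Psi(\phi_j,\cdot)|$ is bounded away from zero on the rest of $\Theta$. Lemma 5.1(2) therefore gives consistency.

Differentiating (4) gives $\partial_b\Psi(\phi_j,\beta)=-\pi\{(G-\pi_tG)^\top D\phi_j\}$. By Lemma 3.2, some $p$ of these gradients are linearly independent. The mean value theorem and Lemma 5.1(2) now give $\check\beta-\beta=O_p(n_1^{-1/2})$.

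*Step 2: the test functions.* As a polynomial in $(c_j)$, the criterion $\hat{\mathcal C}_l$ has $O(r^2)$ coefficients. Each is a bin average evaluated at $\check\beta$. The population version of the criterion at $\beta$ is
$$\pi\Big\{\frac{(\mathcal R_{h_1}D\phi)^2}{\lambda}-2G_l\,\mathcal R_{h_1}D\phi\Big\}=\|\mathcal R_{h_1}D\phi-\lambda G_l\|^2-\|\lambda G_l\|^2.$$
By Lemma 5.1(1) and Step 1, the approximation error is $O_p(r^4n_1^{-1/5})=o_p(1)$, uniformly over admissible $\phi$.

Every fixed element of the span of the $\phi_j$ is eventually admissible. For such elements, $D\phi-\pi_tD\phi$ comes arbitrarily close to $g_l^*$. By (9),
$$\|\mathcal R_{h_1}D\hat\psi_l-\lambda G_l\|\le\|g_l^*-\lambda G_l\|+o_p(1).\tag{11}$$
Put $\hat g_l=D\hat\psi_l-m_{h_1}D\hat\psi_l$. Since $|D\hat\psi_l|\le r^2F$, we have $\|(\varrho_{h_1}-1)\hat g_l\|=O(r^2h_1^{1/2})$. Thus (11) also holds with $\hat g_l$ in place of $\mathcal R_{h_1}D\hat\psi_l$.

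The closed spaces $\mathcal D_h=\{g\in\mathcal D:m_hg=0\}$ decrease to $\mathcal D_0$ as the dyadic bins are refined. Hence the projections $g_{l,h}$ of $\lambda G_l$ onto $\mathcal D_h$ converge to $g_l^*$. Because $\hat g_l\in\mathcal D_{h_1}$, Pythagoras' theorem gives
$$\|\hat g_l-g_{l,h_1}\|^2=\|\hat g_l-\lambda G_l\|^2-\|g_{l,h_1}-\lambda G_l\|^2=o_p(1).$$
So $\hat g_l\to g_l^*$ in probability in $\mathbb L$.

For large $n$ the main bins refine the training bins, so $\mathcal R_{h_2}$ annihilates $m_{h_1}D\hat\psi_l$. By (9),
$$\mathcal R_{h_2}D\hat\psi_l=\mathcal R_{h_2}\hat g_l\to g_l^*\quad\text{in probability in }\mathbb L.\tag{12}$$

*Step 3: the Newton step.* Condition on the training sample and apply Lemma 5.1 to $\hat\psi_l/r^2$. Part 3, together with (2) and (12), gives
$$\tilde\Psi(\hat\psi,\beta)=\mathbb P_{n_2}\chi_{g^*}+o_p(n^{-1/2}).$$
The population version of $-\partial_b\tilde\Psi(\hat\psi,\beta)$ is $\langle\mathcal R_{h_2}D\hat\psi,\lambda G^\top\rangle$, which tends to $\mathcal I$ by (12). By part 1, the sampling error in this derivative is $O_p(r^2n^{-1/5})$, and the second derivatives are $O_p(r^2)$ uniformly on $\Theta$. Hence $\hat{\mathcal I}\to\mathcal I$, and Taylor's theorem gives
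$$\hat\beta-\beta=\hat{\mathcal I}^{-1}\tilde\Psi(\hat\psi,\beta)+O_p(r^2/n_1).$$
Since $n_2/n\to1$, the stated expansion follows. The central limit theorem and Theorem 4.3 finish the proof. ∎

In the current-value model there is a simpler alternative.

**Corollary 5.3 (One cohort total suffices).** In design (a), let $\hat\beta^\circ$ minimise $|\tilde\Psi(\phi^\circ,b)|$ over $\Theta$ in the whole sample, where $\phi^\circ=(x,ta)$. With $J$ and $V$ as in (8),
$$\sqrt n(\hat\beta^\circ-\beta)\Rightarrow N(0,J^{-1}VJ^{-1}).$$

*Proof.* Strict convexity of (5) and Lemma 5.1(2) give consistency. Near $\beta$ the empirical Jacobian is close to $-J$, so with probability tending to one the minimiser is a root. Lemma 5.1(3) and (9) give $\tilde\Psi(\phi^\circ,\beta)=\mathbb P_n\chi_{G-\pi_tG}+o_p(n^{-1/2})$. A mean value expansion completes the proof. ∎

This estimator uses the areas only through $\sum_iX_i(U_i)$. By the proof of Theorem 4.4, it already achieves the efficiency guarantee $4R/(1+R)^2$.

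# 6. Discussion

**What the two summaries contribute**

Failures sample the risk set with weights $e^{\beta^\top G}$, so their exit values give the risk-set distribution up to one unknown tilt. The areas record totals over the person-time that those risk sets make up. Only the true tilt reconciles the two. No individual history is reconstructed, which is why no trajectory model is needed.

**Scope and limitations**

The Cox intensity must be correctly specified, and the exit value must be the error-free predictable value at failure. Failure times are continuous. Current and cumulative effects are treated jointly only for a scalar marker. Maxima and fitted slopes are not covered.

Optimality for the summary data is proved under (R1)–(R2). Exit values from censored subjects may carry further information, particularly if censoring is known to be unrelated to the marker.

The limit theorems are pointwise in the underlying law. The tuning sequences were chosen for the proofs, and finite-sample behaviour has not been studied. The inverse-risk weights can be highly variable when hazards span a wide range.

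## Conclusion

Under (C1)–(C3), time-dependent Cox regression does not require marker histories. The follow-up means, together with the exit values of those who fail, identify the true coefficient and support root-$n$ inference. The summaries that cause bias as baseline covariates become valid data once they enter through balance equations.
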